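\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cF}{\mathcal{F}}

\title{Facility Location with Fair Outliers: A Short Greedy Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Facility Location with Fair Outliers}, the clients are divided into groups, and each group has its own limit on the number of members that may go unserved. Dabas, Khuller and Rivkin showed that, for any number of groups, an $O(1/\epsilon)$-approximation is possible if each limit may be exceeded by a factor of $1+2\epsilon$. Their proof solves a linear program, rounds and rescales its solution, and then calls an LP-relative approximation algorithm for classical facility location.

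We prove their theorem directly, with approximation factor $2+1/\epsilon$. The algorithm is a single greedy pass. Its guarantee follows from three short lemmas, which use no linear programming and no outside result.
\end{abstract}

\section{Introduction}

In the \emph{facility location} problem we choose which facilities to open in a metric space. We pay an opening cost for each of them, and we pay the distance from each client to the nearest one. A few remote clients can dominate this cost, so Charikar et al.~\cite{CKMN} allowed a given number of clients to be left out as \emph{outliers}. When there is only one overall limit, the outliers may all come from the same community~\cite{AEPR}. The following model gives each community its own limit.

\begin{definition}[Facility Location with Fair Outliers]
An instance consists of a nonempty set $\cF$ of facilities and a set $C$ of clients in a finite metric space with distance $d$, an opening cost $f_i\ge0$ for each $i\in\cF$, a partition of $C$ into groups $C_1,\dots,C_\omega$, and integers $\ell_1,\dots,\ell_\omega\ge0$. A solution is a set $F\subseteq\cF$ of open facilities together with a set $O\subseteq C$ of outliers. Its cost is
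\[
\sum_{i\in F}f_i+\sum_{j\in C\setminus O}d_{j,F},
\]
where $d_{j,F}=\min_{i\in F}d_{ij}$ and $d_{j,\emptyset}=\infty$. We write $\OPT$ for the least cost of a solution with $|O\cap C_g|\le\ell_g$ for every $g$.
\end{definition}

\subsection{Our Contributions}

We give a short, self-contained proof of the main theorem of Dabas, Khuller and Rivkin~\cite[Theorem~1.3]{DKR}, in the following explicit form.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ and any number of groups, a deterministic polynomial time algorithm finds a solution of cost at most $(2+1/\epsilon)\OPT$ with at most $(1+2\epsilon)\ell_g$ outliers in each group $C_g$.
\end{theorem}

The proof in~\cite{DKR} solves the LP relaxation and discards the clients that are outliers to an extent of at least $1-\epsilon$. It scales the rest of the solution into a fractional solution of classical facility location. It then calls an algorithm whose cost is at most a constant $\rho$ times the LP value. For $\epsilon\le1/2$ this gives violation $1+2\epsilon$ and factor $\rho/\epsilon$. In that range our factor is at most $2/\epsilon$. Elaborate subroutines achieve $\rho<2$~\cite{Li}, and we do not try to optimize the constant.

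The reduction in~\cite{DKR} is brief, but it rests on polynomial time linear programming and on the analysis of the subroutine. Our proof needs neither, and it has no rounding, rescaling or second phase. Each group raises a penalty for being unserved until few of its members prefer to pay it, and a facility opens as soon as it pays for itself. The cost is at most the total time that clients spend waiting (Lemma~\ref{lem:cost}). The clients served by the optimum wait for at most $2\OPT$ in total (Lemma~\ref{lem:facility}). The outliers of the optimum account for at most a $1/(1+2\epsilon)$ fraction of all waiting (Lemma~\ref{lem:group}).

Taking every $\ell_g=0$ shows that any proof of the theorem must include or cite a constant factor approximation for classical facility location. Here that part is proved in full by the first two lemmas. The group constraints add only the counting argument of the third.

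The $k$-median and W[1]-hardness theorems of~\cite{DKR} are separate results, and we do not treat them.

\subsection{Organization of the paper}

Section~\ref{sec:RW} discusses earlier work and the ideas we take from it. Section~\ref{sec:flfo} contains the algorithm and the whole proof.

\section{Related Work}\label{sec:RW}

\noindent\emph{\textbf{Greedy Facility Location:}}
Our algorithm is the greedy algorithm of Jain, Mahdian and Saberi~\cite{JMS}, in its version with penalties~\cite{JMMSV,BL}, except that the penalties are determined during the run. Lemma~\ref{lem:cost} is the usual accounting for that algorithm, and the inequality in Lemma~\ref{lem:facility} is its known factor $2$ guarantee. The usual analysis orders the clients of an optimal facility and combines one constraint per client in a factor-revealing program. Byrka and Lewandowski~\cite{BL} handle penalties by a reduction between such programs. Our proof of the inequality instead inspects the algorithm at one moment, and penalties require no extra step.

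\medskip
\noindent\emph{\textbf{Clustering with Outliers:}}
Charikar et al.~\cite{CKMN} stop the primal-dual algorithm of Jain and Vazirani~\cite{JV} once enough clients are served, so that the unserved clients hold the largest dual values. For $k$-median, they use penalties to trade a $1+\epsilon$ violation in outliers for a factor $O(1+1/\epsilon)$ in cost. Lemma~\ref{lem:group} combines these two ideas within each group. For a single group and no violation, stopping the greedy algorithm early also underlies the $2$-approximation of Jain et al.~\cite{JMMSV} and the recent $1.52$-approximation of Luo~\cite{Luo}.

\medskip
\noindent\emph{\textbf{Fairness for Outliers:}}
If the group limits must hold exactly, Inamdar and Varadarajan~\cite{IV} give an $O(\log\omega)$-approximation and a matching hardness result. Bajpai, Chekuri and Kulkarni~\cite{BCK} give a constant factor for constantly many groups. Almanza et al.~\cite{AEPR} study fair outliers for $k$-clustering.

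The algorithm closest to ours is the heuristic GDF-F of Dabas, Khuller and Rivkin~\cite[Section~5.1]{DKR}, which they evaluate experimentally. It runs the greedy algorithm and removes the remaining clients of a group once the group's requirement is met. The idea of stopping group by group is thus theirs. We make two changes: a group stops at $(1+2\epsilon)\ell_g$ outliers, and its remaining clients continue to count toward the opening of facilities.

\section{Facility Location with Fair Outliers}\label{sec:flfo}

Throughout, $n=|C|$, $m=|\cF|$ and $x^+=\max\{x,0\}$.

\subsection{Our Algorithm}

The algorithm maintains a set $F$ of open facilities and a \emph{penalty} $p_g$ for each group. A client $j\in C_g$ pays
\[
v_j=\min\{p_g,\ d_{j,F}\},
\]
and it is currently an \emph{outlier} if $d_{j,F}>p_g$. A group is \emph{active} if it has more than $(1+2\epsilon)\ell_g$ outliers. A client is \emph{active} if it is an outlier in an active group. Opening facility $i$ would save the clients a total of
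\[
s_i=\sum_{j\in C}(v_j-d_{ij})^+ .
\]

\begin{enumerate}
\item Start at time $0$ with $F=\emptyset$ and all penalties equal to $0$.
\item While some group is active, do the following. If $s_i\ge f_i$ for some $i\notin F$, open one such facility; this takes no time. Otherwise, let time run and raise the penalties of all active groups at unit rate.
\item Output $F$ and the current outliers.
\end{enumerate}

\subsection{Analysis}

Since $F$ and the penalties only grow, the set of outliers only shrinks. So an inactive group or client stays inactive. Moreover, at all times,
\begin{equation}\label{eq:inv}
s_i\le f_i\qquad\text{for every }i\in\cF.
\end{equation}
Indeed, $s_i$ starts at $0$, changes continuously while time runs, and does not increase at an opening. Time does not run while a closed facility has $s_i=f_i$, and an open facility has $s_i=0$.

\begin{proposition}\label{prop:time}
The algorithm terminates and can be implemented in polynomial time.
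\end{proposition}

\begin{proof}
Call it an \emph{event} when a facility opens or a client ceases to be an outlier. There are at most $m+n$ events. Between events the active clients are fixed and pay the current time $t$, and all other payments are constant. So the next event is at the first $t$ with $t=d_{j,F}$ for an active $j$, or with $s_i=f_i$ for some $i\notin F$. Such a $t$ exists because each $s_i$ with $i\notin F$ is an unbounded piecewise linear function of $t$, and it is found by sorting the breakpoints $d_{ij}$. For rational input the numbers have polynomial length: each event multiplies their common denominator by a positive integer at most $n$, and \eqref{eq:inv} gives $t\le f_i+d_{ij}$ for every active $j$.
\end{proof}

Let $T_g$ and $\alpha_j$ be the times at which group $g$ and client $j$ cease to be active, taken to be $0$ if they are inactive from the start. For $j\in C_g$ we have $\alpha_j\le T_g$, and at time $t$ we have $p_g=\min\{t,T_g\}$. Let $A=\sum_{j\in C}\alpha_j$.

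\begin{lemma}\label{lem:cost}
The output has cost at most $A$.
\end{lemma}

\begin{proof}
The quantity $\Phi=\sum_{i\in F}f_i+\sum_{j\in C}v_j$ starts at $0$. Opening $i$ changes it by $f_i-s_i=0$. While time runs, $v_j$ grows at unit rate if $j$ is active and is constant otherwise. Hence $\Phi=A$ at the end. Every non-outlier pays $v_j=d_{j,F}$, so the cost is at most $\Phi$.
\end{proof}

\begin{lemma}\label{lem:facility}
Every facility $i\in\cF$ satisfies $\sum_{j\in C}(\alpha_j-2d_{ij})^+\le f_i$.
\end{lemma}

\begin{proof}
Let $\tau=\max_{j\in C}(\alpha_j-d_{ij})$, attained by client $k$. If $\tau\le0$ the sum is zero. Otherwise $0<\tau\le\alpha_k$, and we consider the state at time $\tau$, before any opening at that time. By \eqref{eq:inv}, it suffices to show that in this state, for every $g$ and every $j\in C_g$,
\[
v_j=\min\{p_g,\ d_{j,F}\}\ \ge\ \alpha_j-d_{ij}.
\]
By the choice of $\tau$, we have $p_g\ge\min\{\tau,\alpha_j\}\ge\alpha_j-d_{ij}$. It remains to bound $d_{j,F}$.

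If $\alpha_j\ge\tau$, then $d_{j,F}\ge\alpha_j$, because all of $F$ is open before time $\alpha_j$ and $j$ remains an outlier until its penalty reaches $\alpha_j$. In particular, $d_{k,F}\ge\alpha_k$. If $\alpha_j<\tau$, the triangle inequality therefore gives
\[
d_{j,F}\ \ge\ d_{k,F}-d_{ik}-d_{ij}\ \ge\ \tau-d_{ij}\ >\ \alpha_j-d_{ij}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:group}
Every group $g$ satisfies $(1+2\epsilon)\,\ell_g\,T_g\le\sum_{j\in C_g}\alpha_j$.
\end{lemma}

\begin{proof}
The right side is the total time that the members of $C_g$ spend active. At every time before $T_g$, more than $(1+2\epsilon)\ell_g$ of them are active.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:time}, the algorithm stops in polynomial time. No group is then active, so each group $C_g$ has at most $(1+2\epsilon)\ell_g$ outliers.

Fix an optimal solution $(F^*,O^*)$, and let $S_i$ be the set of clients that it assigns to $i\in F^*$. By Lemma~\ref{lem:facility},
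\[
\sum_{j\notin O^*}\alpha_j\ \le\ \sum_{i\in F^*}\Bigl(f_i+2\sum_{j\in S_i}d_{ij}\Bigr)\ \le\ 2\OPT.
\]
The set $O^*$ contains at most $\ell_g$ clients of $C_g$, each with $\alpha_j\le T_g$. Since the groups are disjoint, Lemma~\ref{lem:group} gives
\[
\sum_{j\in O^*}\alpha_j\ \le\ \sum_{g=1}^{\omega}\ell_gT_g\ \le\ \frac{A}{1+2\epsilon}.
\]
Adding the two bounds gives $A\le2\OPT+A/(1+2\epsilon)$, that is, $A\le(2+1/\epsilon)\OPT$. Lemma~\ref{lem:cost} completes the proof.
\end{proof}

\begin{remark}
As in~\cite{DKR}, the guarantee also holds against the LP relaxation. Suppose that $x,y,z\ge0$ satisfy $\sum_ix_{ij}+z_j\ge1$, $x_{ij}\le y_i$ and $\sum_{j\in C_g}z_j\le\ell_g$. Then Lemmas~\ref{lem:facility} and~\ref{lem:group} give
\[
A\ \le\ \sum_{i,j}\alpha_jx_{ij}+\sum_j\alpha_jz_j\ \le\ \sum_if_iy_i+2\sum_{i,j}d_{ij}x_{ij}+\frac{A}{1+2\epsilon}.
\]
So $\OPT$ may be replaced by the LP value in Theorem~\ref{thm:main}.
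\end{remark}

\end{document}
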